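# Last-iterate convergence of alternating $\chi^2$ Mirror Descent-Ascent for generic smooth bilinear mean-field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterates of alternating mirror descent-ascent (MDA) with the $\chi^2$ mirror map for bilinear zero-sum games on spaces of measures. In finite games this algorithm can cycle forever. We show that on a continuum of strategies it generically converges, without averaging, optimism or regularization of the payoff. Normalize the payoff kernel to be bounded by one, and take any constant stepsize at most one. For a continuous kernel on compact metric spaces, the Nikaidô-Isoda error tends to zero along a set of times of density one, provided that all optimal strategies of one player are singular. For an open and dense set of $C^2$ kernels on two closed manifolds of the same dimension $d$, the last iterate converges from all bounded initial densities, with error of exact order $N^{-2/(d+2)}$. Stepsizes that grow like $N^{d/2}$, after a sufficiently long instance-dependent initial phase, give the exact order $N^{-1}$. Convergence can fail in the same class of games if the updates are simultaneous or if the mirror map is the entropy.

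## 1 Introduction

Mixed Nash equilibria (MNEs) of continuous games are saddle points on spaces of probability measures, and MDA is a basic method for computing them [8]. Lascu, Majka and Szpruch [11] asked how the order of play affects this method. They proved the rate $\mathcal O(N^{-1/2})$ for simultaneous updates and $\mathcal O(N^{-2/3})$ for alternating updates, with the entropy and the $\chi^2$-divergence as their two mirror maps.

These guarantees have two limits. They concern time averages, whereas the experiments in [11] track the current iterate. They also involve the Bregman radius of the feasible set, which is infinite if all densities on a continuum are allowed. This leaves open whether the strategies actually played approach an equilibrium of the unrestricted game.

Finite games suggest that they do not. Regularized learning is recurrent in zero-sum games with an interior equilibrium [13], mixed equilibria are never asymptotically stable for it [18], and alternating projected gradient play fails to converge in Matching Pennies [16].

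We prove that, for the $\chi^2$ mirror map, generic smooth games behave differently. Their equilibria are singular measures, so they lie at infinite Bregman distance from every density. The iterates therefore have to keep abandoning pure strategies, and this process damps their oscillations.

### 1.1 Notation and setup

Let $\mathcal X,\mathcal Y$ be compact metric spaces, and let $f\in C(\mathcal X\times\mathcal Y)$ satisfy $|f|\le1$. We consider

$$\min_{\nu\in\mathcal P(\mathcal X)}\max_{\mu\in\mathcal P(\mathcal Y)}F(\nu,\mu),\qquad F(\nu,\mu)=\iint f\,\mathrm d\nu\,\mathrm d\mu .$$

Write $A\mu=\int f(\cdot,y)\mu(\mathrm dy)$ and $A^*\nu=\int f(x,\cdot)\nu(\mathrm dx)$. The Nikaidô-Isoda (NI) error is always taken against all probability measures:

$$\operatorname{NI}(\nu,\mu)=\max_{\mathcal Y}A^*\nu-\min_{\mathcal X}A\mu .$$

It is narrowly continuous and vanishes exactly at the MNEs. The components of an MNE are called *optimal strategies*, and any two optimal strategies of opposite players form an MNE.

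We identify a pair $u=(u_1,u_2)$ of functions on $\mathcal X$ and $\mathcal Y$ with one function on $\mathcal Z=\mathcal X\sqcup\mathcal Y$. The *slack function* of an MNE $(\nu^*,\mu^*)$ is

$$\varphi=\big(A\mu^*-F(\nu^*,\mu^*),\;F(\nu^*,\mu^*)-A^*\nu^*\big)\ge0 .$$

Every optimal strategy is carried by $\{\varphi=0\}$.

Fix a finite reference measure $\mathfrak m$ on $\mathcal Z$ with full support. The main case is $\mathfrak m(\mathcal X)=\mathfrak m(\mathcal Y)=1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathfrak m)$, and we identify absolutely continuous measures with their densities.

### 1.2 Alternating MDA in the $\chi^2$ geometry

The Bregman divergence of the $\chi^2$ mirror map is $\frac12\|p-p'\|^2$. Let $\Pi$ be the $L^2$ projection onto probability densities. Then $\Pi u=(u+c)_+$, where $c$ is the unique constant giving mass one. With all square-integrable densities allowed, the alternating scheme of [11] reads as follows.

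> **Algorithm 1 (Alternating $\chi^2$ MDA).**
> **Input:** probability densities $p^0,q^0\in L^2$ and stepsizes $\tau_n>0$.
> For $n=0,\dots,N-1$, set
> $$p^{n+1}=\Pi(p^n-\tau_nAq^n),\qquad q^{n+1}=\Pi(q^n+\tau_nA^*p^{n+1}).$$
> **Output:** the last iterate $z^N=(p^N,q^N)$.

The *simultaneous* scheme uses $A^*p^n$ in place of $A^*p^{n+1}$. For suitable constants $\lambda_n,\lambda_n'$, Algorithm 1 takes the form

$$z^{n+1}=(z^n+\tau_ng^n)_+,\qquad g^n=(\lambda_n-Aq^n,\;\lambda_n'+A^*p^{n+1}).\tag{1}$$

We define the *velocity*, the *reaction* of the positivity constraint, and the *residual* by

$$v^n=\frac{z^{n+1}-z^n}{\tau_n},\qquad r^n=v^n-g^n,\qquad e_n=\langle r^n,z^n\rangle .$$

### 1.3 Our contribution

- Suppose that all optimal strategies of one player are singular. Then the NI error of the constant-step iterates tends to zero along a set of times of density one (Theorem 2.3). The kernel need only be continuous, and the MNE need not be unique.
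- For nondegenerate $C^2$ games on closed manifolds of the same dimension $d$, the last iterate converges from all bounded initial densities. Its error is $\Theta(N^{-2/(d+2)})$ for every constant stepsize $\tau\le1$. It is $\Theta(N^{-1})$ if the stepsizes increase after a long enough initial phase (Theorem 3.4). No averaging of the iterates improves these orders.
- Nondegenerate kernels are open and dense in $C^2$ (Proposition 3.3).
- The main technical step is a multiscale damping estimate (Lemma A.2). It compares the trajectory with its own time shifts, and so needs no finite Bregman distance to the MNE.

All results concern bilinear payoffs and exact updates of densities.

### 1.4 Motivating example

Let $\mathcal X=\mathcal Y=\{\pm1\}\times\mathbb T^d$, with uniform reference probability measures. Let $\psi:\mathbb T^d\to[0,1]$ be smooth with a single zero, at which its Hessian is positive definite. For $0<\varepsilon\le1$, put

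$$f_\varepsilon\big((i,x),(j,y)\big)=\tfrac12\big(ij+\varepsilon\psi(x)-\varepsilon\psi(y)\big).\tag{2}$$

This is Matching Pennies in which each player also chooses a continuous parameter, at a private cost that may be arbitrarily small. Theorem 3.4 applies for every $\varepsilon>0$, so the extra parameter destroys the cycles of Algorithm 1. Both the order of play and the mirror map matter here.

**Proposition 1.1 (Simultaneous play and the entropy).** *Consider the game (2).*

1. *For every $\tau\in(0,1]$ there is $\varepsilon>0$ such that simultaneous $\chi^2$ MDA with stepsize $\tau$, started from $p^0=1+i/2$ and $q^0=1$, satisfies $\operatorname{NI}(z^n)\ge1/8$ for all $n$.*
2. *Fix any $\varepsilon$ and any sequence of stepsizes. Start alternating entropic MDA from $p^0\propto e^{ia_0}$ and $q^0\propto e^{jb_0}$, where $i,j\in\{\pm1\}$. For almost every $(a_0,b_0)\in\mathbb R^2$, the means $\frac1N\sum_{n<N}\operatorname{NI}(z^n)$ do not tend to zero.*

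### 1.5 Related works

For averaged iterates of finite-dimensional alternating MDA, the rate $\mathcal O(N^{-2/3})$ of [22] was improved to $\mathcal O(N^{-4/5})$ in [9] and to $\mathcal O(\log N/N)$ in [17]. These results cover classes of Legendre mirror maps that include the entropy.

In Euclidean geometry, Bailey, Gidel and Piliouras [1] found the quadratic invariant used below. Nan et al. [15] observed that collisions with the boundary of the simplex dissipate it. In [16] they proved that the residuals $e_n$ are summable in every matrix game, for stepsizes limited by a strict complementarity constant of the game. The analogous constant is zero in our games, and Lemma 2.2 does not use it.

Last-iterate convergence in finite dimensions is usually obtained through optimism or extragradient steps [3, 5, 21]. On spaces of measures, MDA and Mirror Prox have guarantees for averaged iterates [7, 8, 11]. Langevin dynamics [6, 12] target an entropy-regularized equilibrium, and their single-timescale version can oscillate [14].

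The closest setting to ours is that of Wang and Chizat [19], whose nondegeneracy assumptions we adopt. Their implicit particle method converges exponentially from a warm start, and [20] studies local convergence of explicit gradient methods. Those rates are faster than ours but local.

For minimization over measures in the $L^2$ geometry, the exponent $2/(d+2)$ and the use of mollified comparators appear in Chizat [4]. Baire-generic uniqueness of MNEs is due to Kenderov and Ribarska [10]. We know of no earlier global last-iterate theorem for unmodified MDA on a generic class of bilinear mean-field games.

## 2 Convergence to singular equilibria

In this section the stepsize is constant and satisfies

$$\tau\max\{\mathfrak m(\mathcal X),\mathfrak m(\mathcal Y)\}\le1.\tag{3}$$

**Assumption 2.1 (Singularity).** For at least one of the players, every optimal strategy is singular with respect to $\mathfrak m$.

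This holds, for example, if one component of some slack function is positive almost everywhere. Our first tool does not need the assumption.

**Lemma 2.2 (Maximum principle for the velocity).** *Under (3), there is an absolute constant $C$ such that, for all $0\le m<N$,*

$$\max_{m\le n\le N}\|v^n\|^2+\frac1\tau\sum_{n=m+1}^Ne_n\le C\big(\|v^m\|^2+\|v^N\|^2\big).$$

*Moreover, $\sum_{n\ge0}e_n\le C$.*

**Theorem 2.3 (Convergence along a set of density one).** *Let (3) and Assumption 2.1 hold. For all initial densities in $L^2$, Algorithm 1 satisfies*

$$\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\operatorname{NI}(z^n)=0 .$$

*In particular, $z^n$ approaches the set of MNEs narrowly along a set of times of density one. Furthermore, $\|v^n\|\to0$, and for all $m\geq 0$,*

$$\sup_{n\ge m}\|v^n\|^2+\frac1\tau\sum_{n>m}e_n\le C\|v^m\|^2,\tag{4}$$

*where $C$ is an absolute constant.*

**Remark 2.4.** The theorem controls the mean of the errors, which stays positive on a nontrivial cycle even if the mean strategy is an MNE. Matching Pennies shows that Assumption 2.1 cannot be dropped. We do not know whether this assumption alone gives convergence along all times.

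### 2.1 Sketch of proof of Theorem 2.3

Since the residuals are summable, all limit points of the averaged iterates are MNEs. For one player these limits are singular, so that player's density is small on most of the space at most times. This forces the velocity to be small on average, and Lemma 2.2 makes it small at all large times. Finally, $\operatorname{NI}(z^n)$ is bounded by a multiple of $\max g^n$ plus a telescoping term, and $\max g^n$ vanishes with the velocity. The full proof is in Appendix A.2.

## 3 Last-iterate convergence in generic games

**Assumption 3.1 (Smooth setting).** The spaces $\mathcal X,\mathcal Y$ are compact Riemannian manifolds without boundary, not necessarily connected, of the same dimension $d\ge1$. On each of them, $\mathfrak m$ is a probability measure whose density with respect to volume is bounded above and away from zero. The kernel $f$ is $C^2$.

We call an MNE *nondegenerate* if it is finitely supported and its slack function vanishes only at its atoms, with positive definite Hessian at each atom.

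**Assumption 3.2 (Nondegeneracy).** The game has a unique MNE $(\nu^*,\mu^*)$, and this MNE is nondegenerate.

**Proposition 3.3 (Genericity).** *For manifolds as in Assumption 3.1, the kernels satisfying Assumption 3.2 form an open and dense subset of $C^2(\mathcal X\times\mathcal Y)$.*

One family of schedules covers both constant and increasing stepsizes. Fix $\tau\in(0,1]$ and $K\in\mathbb N\cup\{\infty\}$. Divide the iterations into consecutive epochs $k=0,1,2,\dots$, where

$$\text{epoch }k\text{ has }\;4\cdot2^{(d+2)k-d(k-K)_+}\;\text{ steps of size }\;\tau\,2^{d(k-K)_+}.\tag{5}$$

The choice $K=\infty$ gives the constant stepsize $\tau$. For finite $K$, the stepsize $\tau_n$ eventually has order $n^{d/2}$.

**Theorem 3.4 (Exact last-iterate rates).** *Let Assumptions 3.1 and 3.2 hold, let $\tau\in(0,1]$, and let $p^0,q^0$ be bounded probability densities. There are $K_0<\infty$ and $c,C>0$, depending on the game, $\mathfrak m$, $\tau$ and $z^0$, with the following property. For every $K_0\le K\le\infty$, Algorithm 1 with schedule (5) satisfies*

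$$c\,4^{-k}\le\operatorname{NI}(z^N)\le C\,4^{-k}\qquad\text{for every }N\text{ in epoch }k .$$

*Consequently $z^N\to(\nu^*,\mu^*)$ narrowly, and*

$$\operatorname{NI}(z^N)=\begin{cases}\Theta\big(N^{-2/(d+2)}\big)&\text{if }K=\infty,\\[2pt] \Theta\big(N^{-1}\big)&\text{for fixed }K\in[K_0,\infty).\end{cases}$$

*The lower bound also holds for every convex combination of $z^0,\dots,z^N$.*

**Remark 3.5 (Tuning).** The constant-step statement needs no knowledge of the game beyond $|f|\le1$. The $N^{-1}$ statement needs $K\ge K_0$, and the proof does not give $K_0$ explicitly. Large steps become stable because $A$, restricted to sets of measure $\sigma$, has $L^2$ operator norm at most $\sigma$.

### 3.1 Sketch of proof of Theorem 3.4

In epoch $k$, a mollified MNE serves as a comparator and gives $\|z^n\|^2\lesssim2^{dk}$. We also have

$$\operatorname{NI}(z^n)\lesssim\|v^n\|^{4/(d+4)}+\|v^n\|\,\|z^{n+1}\|.$$

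It therefore suffices to prove $\|v^n\|^2\lesssim2^{-(d+4)k}$.

Consider a point whose density moves on the time scale $2^j$ but hardly moves on the scale $2^{j+1}$. Either the mean of $g^n$ on the longer scale is nearly zero at this point, or the density hits zero there. Points of the first kind lie in a thin shell, because $g^n$ is strongly concave near the atoms. Points of the second kind dissipate the distance between the trajectory and its time shifts.

Summing over scales shows that each late epoch reduces the velocity by any prescribed factor, up to an error of the required order. A continuation argument then shows that the supports shrink fast enough for the growing steps. The full proof is in Appendix A.3.

# Appendix

Appendix A proves the two theorems. Appendix B proves the three lemmas on which they rest, and Appendix C proves Propositions 3.3 and 1.1. Pointwise statements about densities hold $\mathfrak m$-almost everywhere.

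## A Proofs of Theorem 2.3 and Theorem 3.4

### A.1 Basic estimates

By (1), $v^n=\max\{g^n,-z^n/\tau_n\}$. Hence

$$0\le r^n\le|g^n|,\qquad r^nz^{n+1}=0,\qquad v^n_+=g^n_+,\qquad (v^n)^2\le g^nv^n\le(g^n)^2 .$$

Each component of $v^n$ has integral zero, so each component of $g^n$ takes a nonnegative and a nonpositive value. Each also has oscillation at most $2$, so $|g^n|\le2$. Put

$$\gamma_n=\max_{\mathcal Z}g^n\ge0,\qquad E_n=\operatorname{NI}(p^{n+1},q^n).$$

From (1) we get

$$E_n=\max g_1^n+\max g_2^n-(\lambda_n+\lambda_n'),\qquad\lambda_n+\lambda_n'=\langle g^n,(p^{n+1},q^n)\rangle.\tag{6}$$

We say that step $n$ is *confined to* $U\subseteq\mathcal Z$ if $z^n$ and $z^{n+1}$ vanish outside $U$ and

$$\theta:=\tau_n\max\{\mathfrak m(U\cap\mathcal X),\mathfrak m(U\cap\mathcal Y)\}\le1 .$$

Under (3), every step is confined to $\mathcal Z$. For $u$ vanishing outside $U$, Cauchy–Schwarz gives

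$$\tau_n|\langle u_1,Au_2\rangle|\le\tau_n\|u_1\|_{L^1}\|u_2\|_{L^1}\le\theta\|u_1\|\|u_2\|.\tag{7}$$

**The error of a confined step.** For $i=1,2$ we have

$$\tau_n\|v_i^n\|_{L^1}=2\tau_n\int(g_i^n)_+\,\mathrm d\mathfrak m\le2\gamma_n.\tag{8}$$

The inner product in (6) equals $\langle v^n,z^{n+1}\rangle-\tau_n\langle g_2^n,v_2^n\rangle$. Therefore

$$E_n\le6\gamma_n-\langle v^n,z^{n+1}\rangle\le6\gamma_n+\frac{\|z^n\|^2-\|z^{n+1}\|^2}{2\tau_n},\qquad\operatorname{NI}(z^n)\le E_n+2\gamma_n.\tag{9}$$

**Consecutive velocities.** Up to an additive constant in each component,

$$v^n-v^{n-1}=r^n-r^{n-1}+\big(-\tau_{n-1}Av_2^{n-1},\;\tau_nA^*v_1^n\big).\tag{10}$$

Suppose that steps $n-1$ and $n$ are confined to $U$ and $U'\subseteq U$, respectively. Since $r^nz^{n+1}=r^{n-1}z^n=0$, we have $(r^n-r^{n-1})v^n\le0$. Pairing each component of (10) with that of $v^n$ and using (7) gives

$$\|v_1^n\|\le\|v_1^{n-1}\|+\|v_2^{n-1}\|,\qquad\|v_2^n\|\le\|v_2^{n-1}\|+\|v_1^n\|.$$

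Thus

$$\|v^n\|\le3\|v^{n-1}\|.\tag{11}$$

**Energy inequalities.** Consider steps of a common size $\tau$, and let $Q(u)=\|u\|^2-\tau\langle u_1,Au_2\rangle$. By (7), $|Q(u)-\|u\|^2|\le\frac\theta2\|u\|^2$ for $u$ vanishing outside $U$. If

$$u'=u+\tau(-Au_2,A^*u_1')+\tau h,$$

then pairing with $u+u'$ gives $Q(u')-Q(u)=\tau\langle h,u+u'\rangle$.

First take $u=z^n-w$, where $w$ is a pair of probability densities in $L^2$. Then $h=r^n+(-Aw_2,A^*w_1)$ up to constants. Writing $\Gamma_w(p,q)=F(p,w_2)-F(w_1,q)\ge-\operatorname{NI}(w)$, we obtain

$$Q(z^{n+1}-w)-Q(z^n-w)\le\tau\big(e_n-\Gamma_w(z^n)-\Gamma_w(z^{n+1})\big).\tag{12}$$

Next take $u=z^{n+s}-z^n$ with $s\ge1$, so that $h=r^{n+s}-r^n$ up to constants. Dropping nonpositive terms gives

$$Q(z^{n+s+1}-z^{n+1})-Q(z^{n+s}-z^n)\le\tau\big(e_n+e_{n+s}-\langle r^n,z^{n+s}\rangle-\langle r^{n+s},z^n\rangle\big).\tag{13}$$

This is a discrete version of the contraction of time shifts for monotone flows [2].

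### A.2 Proof of Theorem 2.3

Suppose that the minimizer satisfies Assumption 2.1. The argument for the maximizer is the same.

Let $\bar z^N=\frac1N\sum_{n<N}z^n$. Summing (12) and using Lemma 2.2 gives $\limsup_N\Gamma_w(\bar z^N)\le0$ for every $w$. Square-integrable densities are narrowly dense because $\mathfrak m$ has full support. Hence every limit point of $\bar z^N$ is an MNE.

Any narrow limit point of $\min\{\bar p^N,1\}\,\mathfrak m$ is dominated both by $\mathfrak m$ and by a singular optimal strategy, so it is zero. By concavity,

$$\frac1N\sum_{n<N}\int\min\{p^n,1\}\,\mathrm d\mathfrak m\le\int\min\{\bar p^N,1\}\,\mathrm d\mathfrak m\longrightarrow0 .$$

Since $|p^{n+1}-p^n|\le\min\{p^n+p^{n+1},2\tau\}$, the Cesàro means of $\|v_1^n\|_{L^1}$ tend to zero. So do those of $\langle g_1^n,v_1^n\rangle$. The identity

$$F(z^{n+1})-F(z^n)=\tau\big(\langle g_2^n,v_2^n\rangle-\langle g_1^n,v_1^n\rangle\big)$$

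gives the same conclusion for $\langle g_2^n,v_2^n\rangle$. As $\|v^n\|^2\le\langle g^n,v^n\rangle$, we have $\liminf_n\|v^n\|=0$. Letting $N\to\infty$ along a suitable subsequence in Lemma 2.2 proves (4), and hence $\|v^n\|\to0$.

The functions $g^n$ are equicontinuous, $\|g_+^n\|\le\|v^n\|$, and balls of a fixed radius have measure bounded below. Therefore $\gamma_n\to0$. Summing (9) gives

$$\frac1N\sum_{n<N}\operatorname{NI}(z^n)\le\frac8N\sum_{n<N}\gamma_n+\frac{\|z^0\|^2}{2\tau N}\longrightarrow0 .$$

Thus $\operatorname{NI}(z^n)\to0$ along a set of density one. The assertion about narrow convergence follows by compactness. $\square$

### A.3 Proof of Theorem 3.4

Let $\mathcal A\subset\mathcal Z$ be the set of atoms of the MNE, and put $\varrho=\min\{1,\operatorname{dist}(\cdot,\mathcal A)\}$. Then $\varphi\ge c\varrho^2$. Fix disjoint closed coordinate balls $B_a$, centered at the atoms $a$, on which the coordinate Hessian of $\varphi$ is positive definite.

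Call $U$ *admissible* if it is $\mathcal Z$, or a union of closed coordinate balls of positive radius, one centered at each atom $a$ and contained in $B_a$.

**Localization.** Suppose that a block of steps of a common size is confined to an admissible $U$. These steps, and their residuals, coincide with those of Algorithm 1 for the game restricted to $U$ with reference measure $\mathfrak m|_U$. The restricted game satisfies (3). It also satisfies Assumption 2.1, because $(\nu^*,\mu^*)$ remains an MNE and its slack function has finitely many zeros. We may continue the restricted orbit forever and apply Lemma 2.2 and Theorem 2.3 to it. Hence *(4) and the bound $\sum e_n\le C$ hold within the block*.

Put $M_n=E_n+\gamma_n$. We need two auxiliary results, which are proved in Appendix B. Their constants do not depend on the stepsizes or the initialization.

**Lemma A.1 (Shape of $g^n$).** *There are $c,C,\delta_0>0$ such that the following holds. Let $g$ be a convex combination of the $g^n$, and let $M$ be the same combination of the $M_n$. Then, for all $b>0$,*

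$$-C(M+\varrho^2)\le g\le CM-c\varrho^2,\tag{14}$$

$$\mathfrak m(g>b)\ge c\,(\max g-b)_+^{d/2}.\tag{15}$$

*If $M\le\delta_0$, then also*

$$\mathfrak m(-2b\le g\le b)\le C\big(b^{d/2}+b^{1/2}\,\mathfrak m(g>b)^{1-1/d}\big).\tag{16}$$

Taking $g=g^n$ and $b=\gamma_n/2$ in (15) gives

$$\gamma_n\le C\|v^n\|^{4/(d+4)}.\tag{17}$$

**Lemma A.2 (Damping).** *For every $\epsilon>0$ there are $\delta,C_\epsilon>0$ with the following property. Let $\ell=2^J$, and let steps $0,\dots,4\ell-1$ have a common size $\tau'$ and be confined to an admissible set. Put*

$$T=\tau'\ell,\qquad V=\max_{n<4\ell}\|v^n\|,\qquad R=\max_{n\le4\ell}\|z^n\|.$$

*If $V+R^2/T\le\delta$, then*

$$\min_{n<4\ell}\|v^n\|^2\le\epsilon V^2+C_\epsilon\Big((R/T)^2+(R^2/T)^{2+d/2}\Big).$$

*Proof of Theorem 3.4.* In this proof, constants may depend on the game, $\mathfrak m$, $\tau$ and $z^0$, but not on $n$, $k$ or $K$. The stepsizes in epoch $k$ sum to $4T_k$, where $T_k=\tau2^{(d+2)k}$.

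Let $U_k=\mathcal Z$ for $k\le K$. For $k>K$, let $U_k$ be the union of the closed coordinate balls of radius $c_02^{K-k}$ around the atoms. Choose $c_0$ so small that the balls of radius $c_0$ lie in the $B_a$, and that $2^{d(k-K)}\mathfrak m(U_k)\le1/4$ for $k>K$.

Let $n_*\le\infty$ be the first step that is not confined to the set $U_k$ of its epoch. It comes after epoch $K$. Among the steps $n<n_*$ of epoch $k$, let $V_k$ be the largest value of $\|v^n\|$, and let $R_k$ be the largest value of $\max\{\|z^n\|,\|z^{n+1}\|\}$.

*Step 1: size of the densities.* Define $w^k$ by spreading each atom of the MNE uniformly over the coordinate ball of radius $c_02^{-k}$ around it. Then $w^k$ vanishes outside $U_k$ and $\|w^k\|^2\lesssim2^{dk}$. Taylor's formula and the symmetry of the balls give $\operatorname{NI}(w^k)\lesssim4^{-k}$.

For $k\le K$, sum (12) from time zero with $w=w^k$. Since $T_k4^{-k}\le2^{dk}$, this gives $R_k\lesssim2^{dk/2}$.

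For $k>K$, sum (12) from the start of epoch $k$. Here $\theta\le1/4$, the stepsize is at most $2^{dk}$, and $\sum e_n\le C$ by localization. Hence

$$R_k\le\sqrt{9/7}\,R_{k-1}+C2^{dk/2}.$$

Since $\sqrt{9/7}<2^{d/2}$, in both cases

$$R_k\lesssim2^{dk/2}.\tag{18}$$

*Step 2: size of the velocity.* Suppose that epoch $k+1$ contains a step before $n_*$. Apply (4) within epochs $k$ and $k+1$, and (11) at their junction. This gives

$$V_{k+1}\le C_0\min_{n\text{ in epoch }k}\|v^n\|$$

with an absolute constant $C_0$. Apply Lemma A.2 to epoch $k$ with $\epsilon=2^{-d-5}C_0^{-2}$. By (18),

$$V_k+C4^{-k}\le\delta\quad\Longrightarrow\quad V_{k+1}^2\le2^{-d-5}V_k^2+C2^{-(d+4)k}.\tag{19}$$

By Theorem 2.3, the velocity of the constant-step orbit tends to zero. We can therefore fix $k_1$ such that this orbit has $V_{k_1}\le\delta/2$, and such that $C4^{-k_1}\le\delta/2$ and $C2^{-(d+4)k_1}\le\delta^2/8$.

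For $K\ge k_1$, our orbit agrees with the constant-step orbit through epoch $k_1$. Induction with (19) gives $V_k\le\delta/2$ for $k\ge k_1$, and then $V_k^2\lesssim2^{-(d+4)k}$. The last bound also holds for $k\le k_1$, because $\|v^n\|^2\le8$. Now (9), (17) and (18) yield

$$M_n\lesssim V_k^{4/(d+4)}+V_kR_k\lesssim4^{-k}\qquad\text{for all }n<n_*\text{ in epoch }k.\tag{20}$$

*Step 3: $n_*=\infty$ when $K$ is large.* Suppose that $n=n_*$ lies in epoch $k>K$. By (1) and (20), every $i\le n$ satisfies

$$\|z^i\|_\infty\le\|z^0\|_\infty+\sum_{j<i}\tau_j\gamma_j\lesssim2^{dk}.$$

Take $C_1$ large. On $\{\varrho\ge C_12^{-k}\}$, (14) and (20) give $g^i\le-c\varrho^2/2$ for all steps $i<n$ in epochs $k-1$ and $k$. Over epoch $k-1$, the resulting decrements add up to at least $2cT_{k-1}C_1^24^{-k}\gtrsim C_1^22^{dk}$. For large $C_1$, the density on this set therefore reaches zero and stays zero up to time $n$.

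We next control $z^{n+1}$. By (8) for step $n-1$,

$$g_1^n=g_1^{n-1}+(\lambda_n-\lambda_{n-1})+\mathcal O(4^{-k})$$

uniformly. Conservation of mass forces $g_1^n\le0$ somewhere on $\{\varrho\le C_12^{-k}\}$, a set that carries $p^n$. On this set $g_1^{n-1}\ge-C4^{-k}$ by (14). Hence $\lambda_n-\lambda_{n-1}\le C4^{-k}$, and

$$g_1^n\le C4^{-k}-c\varrho^2 .$$

It follows that $p^{n+1}$ is carried by $\{\varrho\le C2^{-k}\}$, and that

$$\|p^{n+1}-p^n\|_{L^1}=2\tau_n\int(g_1^n)_+\,\mathrm d\mathfrak m\lesssim4^{-k}.$$

The last bound lets us repeat the argument for $g_2^n$. Thus $z^n$ and $z^{n+1}$ are carried by $\{\varrho\le C_22^{-k}\}$, with $C_2$ independent of $K$. This set lies in $U_k$ once $K$ exceeds some $K_0\ge k_1$. That contradicts the definition of $n_*$. The upper bound now follows from (9) and (20).

*Step 4: the lower bound.* A pair of densities $z$ has total mass $2$, and for $t<1$ it gives $\{\varrho\le t\}$ mass at most $Ct^{d/2}\|z\|$. Taking $t=c\|z\|^{-2/d}$ with $c$ small, we obtain

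$$\operatorname{NI}(z)\ge\langle\varphi,z\rangle\gtrsim\|z\|^{-4/d}.$$

By (18), this is at least $c4^{-k}$ for every convex combination of the iterates through epoch $k$.

Finally, $N$ in epoch $k$ satisfies $N+1=\Theta(2^{(d+2)k})$ if $k\le K$, and $N=\Theta(2^{dK}4^k)$ if $k>K$. This gives the two rates. $\square$

## B Proofs of additional results

### B.1 Proof of Lemma 2.2

We combine the inequalities $\langle r^n,z^{n'}\rangle\ge0$ over all lags $n'-n$ by means of a Fourier multiplier, in the spirit of Zames and Falb [23].

*Step 1: correlations.* Put $x_n=z^{n+1}$ and $\xi_n=\tau r^n$ for $m\le n\le N$, and extend both sequences to $\mathbb Z$ by their end values. Then $\xi_nx_n=0$ for all $n$. The increment $u_n=x_n-x_{n-1}$ equals $\tau v^n$ for $m<n\le N$, and is zero otherwise.

The finite sums $c(k)=\sum_n\langle\xi_n,x_{n+k}\rangle$ satisfy

$$c(k)\ge0,\qquad c(0)=0,\qquad c(-1)=\tau\sum_{n=m+1}^Ne_n=:\mathcal E .$$

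Let $\mathcal Lc(k)=2c(k)-c(k-1)-c(k+1)$, so that $\mathcal Lc(k)=\sum_n\langle\xi_n-\xi_{n-1},u_{n+k}\rangle$. Define

$$\eta_n=u_n-u_{n-1}+\tau(Au_{n-1,2},-A^*u_{n,1}),\qquad\rho(k)=\sum_n\langle\eta_n,u_{n+k}\rangle .$$

By (10), $\eta_n=\xi_n-\xi_{n-1}$ up to constants, except at $n=m+1$ and $n=N+1$. At these two times the discrepancies have norm at most $2\tau\|v^m\|$ and $2\tau\|v^N\|$. With $V=\max_{m\le n\le N}\|v^n\|$, it follows that

$$|\mathcal Lc(k)-\rho(k)|\le B:=2\tau^2\big(\|v^m\|+\|v^N\|\big)V.\tag{21}$$

*Step 2: the spectrum of $\rho$.* Let $a(k)=\sum_n\langle u_n,u_{n+k}\rangle$ and $b(k)=\sum_n\langle u_{n+k,1},Au_{n,2}\rangle$. Then

$$\rho(k)=a(k)-a(k+1)+\tau\big(b(k+1)-b(-k)\big).$$

Write $\hat u(\omega)=\sum_nu_ne^{-\mathrm in\omega}$, and take Hermitian inner products to be linear in the first argument. Parseval's identity gives

$$\rho(k)=\frac1\pi\int_{-\pi}^\pi\sin\big((k+\tfrac12)\omega\big)\sigma(\omega)\,\mathrm d\omega,$$

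where

$$\sigma(\omega)=\sin(\omega/2)\|\hat u\|^2+\tau\operatorname{Re}\big(\mathrm ie^{\mathrm i\omega/2}\langle\hat u_1,A\hat u_2\rangle\big).$$

In particular, $\rho(-1-k)=-\rho(k)$. By (7), the second term of $\sigma$ has modulus at most $\frac12\|\hat u\|^2$. Hence

$$\sin(\omega/2)\,\sigma(\omega)\ge0\qquad\text{for }\pi/3\le|\omega|\le\pi.\tag{22}$$

Put $c_\pm(k)=c(-1-k)\pm c(k)$. By (21),

$$|\mathcal Lc_+|\le2B,\qquad|\mathcal Lc_-+2\rho|\le2B.$$

Also $c_+(-1)=c_+(0)=c_-(0)=\mathcal E$. Summing the bound on $\mathcal Lc_+$ twice, and using $c\ge0$, gives

$$|c_-(k)|\le c_+(k)\le\mathcal E+Bk(k+1)\qquad(k\ge0).\tag{23}$$

*Step 3: the multiplier.* Fix a smooth function $\zeta$ on $[0,\pi]$ such that

$$\zeta=2\sin(\omega/2)\text{ on }[0,\pi/3],\qquad0\le\zeta'\le\cos(\omega/2),\qquad\zeta'=0\text{ on }[6/5,\pi].$$

The functions

$$\Phi(\omega)=\frac{\zeta(|\omega|)}{2\sin(|\omega|/2)},\qquad\Psi(\omega)=\frac{1-\Phi(\omega)}{4\sin^2(\omega/2)}$$

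extend to smooth, even, $2\pi$-periodic functions. Moreover, $\Psi\ge0$, and $\Psi=0$ on $[-\pi/3,\pi/3]$. Their Fourier coefficients $\Phi_k,\Psi_k$ decay rapidly and satisfy $\mathcal L\Psi_k=\mathbf 1_{k=0}-\Phi_k$. By (22),

$$\sum_k\Psi_k\rho(k)=\frac1\pi\int_{-\pi}^\pi\Psi(\omega)\sin(\omega/2)\sigma(\omega)\,\mathrm d\omega\ge0 .$$

Let $h_k=\Phi_k-\Phi_{k+1}$. Summation by parts and the symmetry $c_-(-1-k)=-c_-(k)$ give

$$\mathcal E-\sum_{k\ge0}h_kc_-(k)=\sum_{k\in\mathbb Z}\Psi_k\,\mathcal Lc_-(k)\le2B\sum_k|\Psi_k|.\tag{24}$$

We have $h_k=\frac1\pi\int_0^\pi\sin((k+\frac12)\omega)\zeta(\omega)\,\mathrm d\omega$. Integrating by parts,

$$(k+\tfrac12)h_k=\frac1\pi\int_0^\pi\cos\big((k+\tfrac12)\omega\big)\zeta'(\omega)\,\mathrm d\omega .$$

Bessel's inequality yields $\sum_{k\ge0}(k+\frac12)^2h_k^2\le\frac1{2\pi}\int_0^\pi\zeta'^2\le\frac3{5\pi}$. Since $\sum_{k\ge0}(k+\frac12)^{-2}=\pi^2/2$, Cauchy–Schwarz gives

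$$\sum_{k\ge0}|h_k|\le\sqrt{3\pi/10}<1 .$$

Inserting (23) into (24) now gives $\mathcal E\le CB$. In other words,

$$\frac1\tau\sum_{n=m+1}^Ne_n\le C\big(\|v^m\|+\|v^N\|\big)V.\tag{25}$$

*Step 4: conclusion.* Summing (13) with $s=1$ gives

$$Q(v^n)\le Q(v^{m+1})+\frac2\tau\sum_{i=m+1}^Ne_i\qquad(m<n\le N).$$

By (11) and (25), we get $V^2\le C\|v^m\|^2+C(\|v^m\|+\|v^N\|)V$. Hence $V\le C(\|v^m\|+\|v^N\|)$, which together with (25) proves the first assertion. The second follows from $e_0\le4$ and $\tau\|v^n\|^2\le4\tau\mathfrak m(\mathcal Z)\le8$. $\square$

### B.2 Proof of Lemma A.1

The functions $g^n$ are uniformly bounded in $C^2$. By (6) and the saddle point inequalities,

$$\int g_1^n\,\mathrm d\nu^*+\int g_2^n\,\mathrm d\mu^*\ge\lambda_n+\lambda_n'\ge-E_n .$$

Since $g^n\le\gamma_n$, it follows that $|g^n(a)|\le CM_n$ at every atom $a$. The function $\gamma_n-g^n$ is nonnegative, has bounded Hessian, and is defined on a closed manifold. Hence $|\nabla g^n(a)|^2\le C(\gamma_n-g^n(a))\le CM_n$.

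If $M_n$ is small, then compactness and uniqueness of the MNE show that $(p^{n+1},q^n)$ is narrowly close to it. Together with the bound on $g^n(a)$, this makes $g^n$ close to $-\varphi$ in $C^2$. Thus $g^n\le-c$ outside the balls $B_a$, and $\nabla^2g^n\preceq-cI$ inside them. Taylor's formula at the atoms gives (14) for $g^n$. We also have

$$\nabla^2g^n\preceq(CM_n-c)I\quad\text{on each }B_a.\tag{26}$$

If $M_n$ is not small, (14) and (26) hold after increasing $C$. Both inequalities pass to convex combinations.

If $x_0$ maximizes $g$, then $g\ge\max g-C\operatorname{dist}(\cdot,x_0)^2$. This proves (15).

For small $\delta_0$, (14) and (26) give a constant $c_1>0$ such that $g\le-c_1$ outside the balls and $\nabla^2g\preceq-c_1I$ inside them. If $2b\ge c_1$, then (16) is trivial. Otherwise the set $\{-2b\le g\le b\}$ lies in the balls.

In each ball, use polar coordinates around a maximizer of $g$ on that ball. Along each ray within the ball, the derivative of $g$ at distance $t$ is at most $-c_1t$. The set therefore meets the ray, if at all, in an interval $[t_1,t_2]$ with

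$$(t_2-t_1)^2\le t_2^2-t_1^2\le6b/c_1,\qquad t_2^2\le2(\max g+2b)/c_1 .$$

Its measure is thus at most $Cb^{1/2}\big((\max g-b)_++b\big)^{(d-1)/2}$. Combining this with (15) proves (16). $\square$

### B.3 Proof of Lemma A.2

Implicit constants depend only on the game and $\mathfrak m$. We may assume $V>0$.

For $1\le n\le2\ell$ and $0\le j\le J$, let $\bar v_j,\bar g_j,\bar r_j,\bar M_j$ denote the means over steps $n,\dots,n+2^j-1$. The dependence on $n$ is suppressed. With $t_j=2^j\tau'$, we have

$$\bar v_j=\bar g_j+\bar r_j=\frac{z^{n+2^j}-z^n}{t_j}.$$

Define

$$W=\frac{VR}T,\qquad W_j=W\min\Big\{\frac{t_jV}R,\frac R{t_jV}\Big\},\qquad D_j(n)=\langle\bar r_{j+1},|\bar v_j|\rangle\quad(j<J).$$

The ratio of consecutive $W_j$ lies in $[1/2,2]$. Since $t_J=T$, we also have

$$\|\bar v_J\|^2\le4W_J,\qquad\sum_j(W_j/W)^a\le C_a\quad\text{for every }a>0.\tag{27}$$

*Step 1: dissipation at each scale.* By localization, $\sum_{n=1}^{4\ell-1}e_n\lesssim\tau'V^2$. Also $\tau'V\le2R$. For $j<J$ and $1\le s\le2^{j+1}$, summing (13) gives

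$$\tau'\sum_{n=1}^{3\ell-1}\big(\langle r^n,z^{n+s}\rangle+\langle r^{n+s},z^n\rangle\big)\lesssim\|z^{1+s}-z^1\|^2+(\tau'V)^2\lesssim\min\{t_j^2V^2,R^2\}.$$

The final bound holds for $s=0$ as well, by the bound on the residuals. Since $|\bar v_j|\le(z^n+z^{n+2^j})/t_j$, we conclude that

$$\frac1\ell\sum_{n=1}^{2\ell}D_j(n)\lesssim W_j.\tag{28}$$

Let $M^*(n)=\max_{j\le J}\bar M_j$. The set where $M^*>\lambda$ can be covered, from left to right, by disjoint intervals on which the mean of $M_n$ exceeds $\lambda$. This gives the usual maximal inequality

$$\#\{1\le n\le N:M^*(n)>\lambda\}\le\frac1\lambda\sum_{n=1}^{N+\ell}M_n\qquad(N\le2\ell).\tag{29}$$

Furthermore, (9) and (17) give

$$\frac1\ell\sum_{n=1}^NM_n\lesssim\frac1\ell\sum_{n=1}^N\gamma_n+\frac{R^2}T\quad(N\le3\ell),\qquad\gamma_n\lesssim V^{4/(d+4)}.\tag{30}$$

*Step 2: a better bound on $\gamma_n$ at most times.* Fix $\Lambda\ge1$. Call $n\in[1,2\ell]$ *good* if

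$$M^*(n)\le\delta_0\qquad\text{and}\qquad D_j(n)\le\Lambda\sqrt{W_jW}\quad\text{for all }j<J .$$

By (27)–(30), at most $C\ell/\Lambda$ times fail to be good, provided that $\delta$ is small enough in terms of $\Lambda$.

Fix a good time $n$. For $0\le j\le J$, define $b_j>0$, $S_j$ and $\beta_j$ by

$$b_j^{2+d/2}=\Lambda\sqrt{W_jW},\qquad S_j=\{|\bar v_j|>b_j\},\qquad\beta_j=\mathfrak m(S_j)^{1/d}.$$

Consecutive $b_j$ are comparable. By (27) and Chebyshev's inequality, $\beta_J\lesssim\sqrt{b_J}$.

On $S_j\setminus S_{j+1}$ we have $\bar g_{j+1}\le\bar v_{j+1}\le b_{j+1}$. We split this set into two parts.

- Where $\bar g_{j+1}<-2b_{j+1}$, we have $\bar r_{j+1}>b_{j+1}$. This part has measure at most $D_j(n)/(b_jb_{j+1})\lesssim b_j^{d/2}$.
- The remaining part lies in $\{-2b_{j+1}\le\bar g_{j+1}\le b_{j+1}\}$. We bound it by (16), noting that $\{\bar g_{j+1}>b_{j+1}\}\subseteq S_{j+1}$.

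Together these give

$$\beta_j^d\le\beta_{j+1}^d+C\sqrt{b_j}\,\beta_{j+1}^{d-1}+Cb_j^{d/2}\le\big(\beta_{j+1}+C'\sqrt{b_j}\big)^d .$$

By (27), $\beta_0\lesssim\sum_j\sqrt{b_j}\lesssim(\Lambda W)^{1/(d+4)}$. Since $\{g^n>b_0\}\subseteq S_0$, (15) yields

$$\gamma_n\lesssim b_0+\beta_0^2\lesssim(\Lambda W)^{2/(d+4)}.$$

Using this at good times and (30) at the other times, we obtain

$$H:=\frac1\ell\sum_{n=1}^{2\ell}M_n\lesssim\frac{V^{4/(d+4)}}\Lambda+(\Lambda W)^{2/(d+4)}+\frac{R^2}T.\tag{31}$$

*Step 3: a time with small velocity.* By (27)–(29), there is $n\in[1,\ell]$ with

$$\sum_{j<J}D_j(n)\lesssim W,\qquad M^*(n)\le3H .$$

Take $C_3$ large. On $\{\varrho^2\ge C_3H\}$, (14) gives $|v^n|\le|g^n|\lesssim\varrho^2$, and $\bar g_j\le-c\varrho^2/2$ for all $j$. Hence there is a constant $\kappa\in(0,1)$ such that $\bar g_j\le-2\kappa|v^n|$ on this set for all $j$.

Fix a point of this set at which $v^n=\bar v_0$ is nonzero. Either $|\bar v_J|>\kappa|v^n|$, or there is $j<J$ with

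$$|\bar v_j|>\kappa|v^n|\ge|\bar v_{j+1}|.$$

In the second case, $\bar r_{j+1}=\bar v_{j+1}-\bar g_{j+1}\ge\kappa|v^n|$. In both cases,

$$\kappa^2(v^n)^2\le\bar v_J^2+\sum_{j<J}\bar r_{j+1}|\bar v_j| .$$

So the integral of $(v^n)^2$ over $\{\varrho^2\ge C_3H\}$ is at most $CW$. The complement has measure at most $CH^{d/2}$, and $|v^n|\lesssim H$ there by (14). By (31),

$$\|v^n\|^2\lesssim W+H^{2+d/2}\lesssim\Lambda^{-2}V^2+\Lambda\frac{VR}T+\Big(\frac{R^2}T\Big)^{2+d/2}.$$

Finally, $\Lambda VR/T\le\Lambda^{-2}V^2+\Lambda^4(R/T)^2$. Choosing $\Lambda$ large in terms of $\epsilon$, and then $\delta$ as in Step 2, completes the proof. $\square$

## C Verification of genericity and of the motivating example

### C.1 Proof of Proposition 3.3

Let $(\nu,\mu)$ be a nondegenerate MNE. Call a signed measure $\sigma$ on the atoms of $\nu$ *invisible* if it has mass zero and $A^*\sigma$ vanishes, together with its gradient, at the atoms of $\mu$.

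If $\nu'$ is optimal, then $\nu'-\nu$ is invisible. Indeed, $A^*(\nu'-\nu)$ is a difference of two slack functions, each of which attains its minimum value zero at the atoms of $\mu$. Conversely, if $\sigma$ is invisible, nondegeneracy makes $\nu+s\sigma$ optimal for small $|s|$. The same statements hold with the players exchanged.

*Openness.* Let $f$ satisfy Assumption 3.2, and let $f_j\to f$ in $C^2$. Any MNEs of $f_j$ converge narrowly to $(\nu^*,\mu^*)$, so their slack functions converge to $\varphi$ in $C^2$. For large $j$, these functions are strongly convex on the balls $B_a$ and positive elsewhere, and each ball carries mass. Thus the MNEs are nondegenerate, with one atom in each $B_a$, and this atom converges to $a$.

If uniqueness failed for infinitely many $j$, we could normalize the resulting invisible measures and pass to a limit. This would give a nonzero invisible measure for $f$, contradicting uniqueness.

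*Density.* We use the following perturbation. Let $(\nu,\mu)$ be an MNE of $f$ with slack function $\varphi$. Let $\tilde\varphi\ge0$ be $C^2$-close to $\varphi$. Let $(\tilde\nu,\tilde\mu)$ be narrowly close to $(\nu,\mu)$ and carried by $\{\tilde\varphi=0\}$. Then

$$\tilde f(x,y)=f(x,y)+\big[\tilde\varphi_1-\varphi_1-A(\tilde\mu-\mu)\big](x)-\big[\tilde\varphi_2-\varphi_2+A^*(\tilde\nu-\nu)\big](y)\tag{32}$$

is $C^2$-close to $f$. Direct substitution shows that $(\tilde\nu,\tilde\mu)$ is an MNE of $\tilde f$ with slack function $\tilde\varphi$.

Let $\mathcal U\subseteq C^2(\mathcal X\times\mathcal Y)$ be nonempty and open. By (32), it contains a kernel with a finitely supported MNE

$$\nu=\sum_{i=1}^ka_i\delta_{x_i},\qquad\mu=\sum_{j=1}^lb_j\delta_{y_j},\qquad a_i,b_j>0 .$$

Among all such kernels and MNEs, choose one minimizing $|k-l|$. By symmetry, assume $k\ge l$. Add to $\varphi$ a small nonnegative function that vanishes exactly at the atoms, with positive definite Hessian there. By (32), we may then assume that the MNE is nondegenerate.

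Choose a $k\times l$ matrix $P$ of rank $l-1$ with $Pb=0$ and $a^\top P=0$. Choose smooth functions with $\chi_i(x_{i'})=\mathbf 1_{i=i'}$ and $\chi_j'(y_{j'})=\mathbf 1_{j=j'}$. Adding $t\sum_{i,j}P_{ij}\chi_i(x)\chi_j'(y)$ to $f$ preserves the MNE and its slack function.

The matrix $P$ is injective on vectors of sum zero. Hence so is $(f(x_i,y_j))_{ij}+tP$ for all but finitely many $t$. After such a small perturbation, $\mu$ is the only optimal strategy of the maximizer. If $k=l$, the same argument applies to the transpose, and Assumption 3.2 holds.

Suppose now that $k>l$ and that $\nu'\ne\nu$ is optimal. Let $s$ be maximal such that $\nu_s=\nu+s(\nu'-\nu)$ is an optimal strategy. If $(\nu_s,\mu)$ were nondegenerate and $\nu_s$ had $k$ atoms, we could increase $s$. So one of the following cases occurs.

1. The measure $\nu_s$ has fewer than $k$ atoms. Using (32), restore small weights at the missing points $x_i$ until it has exactly $k-1$ atoms.
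2. It has $k$ atoms, and the slack function of $(\nu_s,\mu)$ has a zero in $\mathcal Y$ other than the $y_j$. Using (32), give this point a small mass. The maximizer's strategy then has $l+1$ atoms.
3. It has $k$ atoms, and this slack function has a singular Hessian at some $y_j$. Use a cutoff at a small scale to replace the slack function near $y_j$ by its quadratic Taylor polynomial. This preserves nonnegativity, is small in $C^2$, and creates a segment of zeros. By (32), we are then in case 2.

Each case lowers $k-l$ by one within $\mathcal U$, contradicting minimality. Hence $\nu$ is unique as well. $\square$

### C.2 Proof of Proposition 1.1

Let $s=\int i\,\mathrm d\nu$ and $t=\int j\,\mathrm d\mu$. For the game (2),

$$\operatorname{NI}(\nu,\mu)=\tfrac12\big(|s|+|t|\big)+\tfrac\varepsilon2\Big(\int\psi\,\mathrm d\nu+\int\psi\,\mathrm d\mu\Big).$$

Thus the MNE is unique. Its slack function is $\varepsilon\psi/2$ on each of the four copies of $\mathbb T^d$, so Assumption 3.2 holds.

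*Part 1.* Put $\sigma=\tau/2$. For $\varepsilon=0$, the simultaneous scheme preserves densities of the form $(1+is,1+jt)$. It acts on $(s,t)$ by

$$(s,t)\mapsto(s-\sigma t,\;t+\sigma s),$$

followed by clipping to $[-1,1]^2$. Before clipping, this map rotates by $\arctan\sigma$ and dilates by $\sqrt{1+\sigma^2}$. Hence every nonzero orbit strictly overshoots some side of the square, and has norm at least $1$ from then on.

We claim that it overshoots all four sides. By symmetry, it suffices to show that an overshoot of $t=-1$ is followed by one of $s=1$. While $t=-1$ and $s<0$, each step adds $\sigma$ to $s$ and leaves $t$ fixed. The orbit therefore reaches a point $(s,-1)$ with $s\ge0$.

If $s=1$ is not overshot afterwards, no clipping occurs up to and including the first step at which $t\ge0$. This takes $h\ge2$ steps. At that step the polar angle lies in $[0,\arctan\sigma)$, so $s\ge(1+\sigma^2)^{(h-1)/2}>1$. This contradiction proves the claim.

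By compactness, there are $L\in\mathbb N$ and $\kappa>0$ such that every orbit starting at norm at least $1/2$ overshoots each side by at least $\kappa$ within $L$ steps.

Now let $\varepsilon>0$. Call a state *flat* if $|(s,t)|\ge1/2$ and its density has oscillation at most $L\varepsilon$ on each of the four tori. One step adds at most $\varepsilon$ to each oscillation. The normalizing constant in $\Pi$ is $1$-Lipschitz for the supremum norm. Hence, for $L$ steps from a flat state, the orbit stays uniformly within $C_L\varepsilon$ of the unperturbed orbit with the same initial $(s,t)$. The same is true before taking positive parts.

For small $\varepsilon$, the density on each torus therefore vanishes identically at some time during these $L$ steps. Also $|(s,t)|\ge1/4$ throughout, and $|(s,t)|\ge1/2$ at the end. The final state is thus flat again. The initial state is flat, so $\operatorname{NI}(z^n)\ge1/8$ for all $n$.

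*Part 2.* We use area preservation, as in [1, 13, 18]. The entropic updates are

$$p^{n+1}\propto p^ne^{-\tau_nAq^n},\qquad q^{n+1}\propto q^ne^{\tau_nA^*p^{n+1}}.$$

They preserve product densities. Thus $s_n=\tanh a_n$ and $t_n=\tanh b_n$, where

$$a_{n+1}=a_n-\tfrac{\tau_n}2\tanh b_n,\qquad b_{n+1}=b_n+\tfrac{\tau_n}2\tanh a_{n+1}.$$

Each step is an area-preserving bijection of $\mathbb R^2$. For $\delta>0$, let $G_N(a_0,b_0)$ be the fraction of times $n<N$ at which $|(a_n,b_n)|\le\delta$. Then $\int_{\mathbb R^2}G_N=\pi\delta^2$.

If the mean NI error tends to zero, then $G_N\to1$. By Fatou's lemma, the set of such initial conditions has area at most $\pi\delta^2$. Since $\delta$ is arbitrary, this set is null. $\square$
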